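\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,parskip,amsmath,amssymb,amsthm,mathtools,bm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\vg}{\bm{g}}
\newcommand{\vr}{\bm{r}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vth}{\bm{\theta}}
\newcommand{\vnu}{\bm{\nu}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Mix}{\mathrm{Mix}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\imb}{\mathrm{imb}}
\newcommand{\Select}{\textnormal{\texttt{RepSelect}}}
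\newcommand{\Epoch}{\textnormal{\texttt{Epoch}}}
\newcommand{\Probe}{\textnormal{\texttt{Probe}}}
\newcommand{\algS}{\textnormal{\texttt{RELS-S}}}
\newcommand{\algH}{\textnormal{\texttt{RELS-H}}}
\allowdisplaybreaks

\title{Minimax Rates for Replicable Constrained Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bandit algorithm is \emph{$\rho$-replicable} if two executions with the same internal randomness and independent samples make identical decisions with probability at least $1-\rho$. For \emph{constrained} MABs with $K$ actions and $m$ unknown constraints, the best known replicable algorithm has regret and constraint violation $\Ot(mK^{5/2}\sqrt T/\rho)$ over $T$ rounds. We reduce both to $\Ot(K^{3/4}\min\{m,K\}^{1/4}\sqrt T/\rho)$, and we prove that this is optimal when $T\ge K^3/\rho^2$. More generally, we determine the minimax rate for \emph{every} horizon, up to logarithmic factors. When the constraints must hold in each round, we show that the minimax regret is the same rate divided by the Slater margin, capped at $T$. Our optimal algorithms are not computationally efficient. We also give polynomial-time variants, which improve the previous bounds by a factor of $K$.
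\end{abstract}

\section{Introduction}

An experiment is more convincing if it has the same outcome when it is repeated on new data. \emph{Algorithmic replicability} \citep{impagliazzo} makes this a formal requirement on learning algorithms. It is a demanding requirement for adaptive experiments such as the \emph{multi-armed bandit} (MAB), where one different decision changes all the data collected afterwards. Still, it is compatible with regret of order $\sqrt T$ over $T$ rounds \citep{esfandiari}.

Many adaptive experiments must also respect budgets or safety limits. In a \emph{constrained} MAB, each of $K$ actions produces a reward and $m$ costs, and the learner has to keep the expected costs below given thresholds. \citet{bollini} designed the first replicable algorithms for this problem. Their bounds have the right growth in $T$, but they carry a factor $mK^{5/2}$, against $\sqrt K$ (up to logarithms) without replicability. It was not known whether the number of constraints has any polynomial effect on the optimal rate. This paper answers the question:
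\emph{``how much does replicability cost in constrained MABs, as a function of all the parameters of the problem?''}

\subsection{Original Contributions}

Let $d\coloneqq\min\{m,K\}$. The answer is given by the quantity
\begin{equation}\label{eq:rate}
\Phi\coloneqq\min\left\{T,\ \ \Big(\frac{K}{\rho^2}\Big)^{1/5}T^{4/5},\ \ \Big(\frac{K\min\{m,\sqrt K\}}{\rho^2}\Big)^{1/3}T^{2/3},\ \ \frac{K^{3/4}d^{1/4}\sqrt T}{\rho}\right\},
\end{equation}
whose last term is the smallest one whenever $T\ge K^3/\rho^2$.

With \emph{soft} constraints, we give a $\rho$-replicable algorithm with regret and violation $\Ot(\Phi)$, which does not need Slater's condition (Theorem~\ref{th:soft}).\footnote{Throughout, $\Ot(\cdot)$ omits factors polynomial in $\log(KmT/\delta)$, where $\delta$ is the failure probability.} We then prove that no $\rho$-replicable algorithm keeps both below a constant multiple of $\Phi$ (Theorem~\ref{th:softlb}). Thus, over long horizons, the constraints cost a factor $m^{1/4}$ until $m$ reaches $K$, and at most logarithmic factors after that.

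With \emph{hard} constraints and Slater margin $\lambda$, we obtain regret $\Ot(\min\{T,\Phi/\lambda\})$ with no additive term, together with a matching lower bound (Theorems~\ref{th:hard} and~\ref{th:hardlb}). Both lower bounds hold for all $T,m\ge1$, $K\ge4$ and $\rho\le1/250$; the second also assumes $\lambda\le1/4$.

The optimal algorithms enumerate exponentially large sets. Theorem~\ref{th:poly} gives polynomial-time variants with intermediate guarantees. We do not show that $\Phi$ is attainable in polynomial time. Table~\ref{tab} compares the results.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\toprule
 & Soft: regret and violation & Hard: regret\\
\midrule
\citet{bollini} & $mK^{5/2}\sqrt T/\rho$ & $mK^{5/2}\sqrt T/(\lambda\rho)+m^2K^5/(\lambda^6\rho^2)$\\
This paper, polynomial time & $mK^{3/2}\sqrt T/\rho$ & $mK^{3/2}\sqrt T/(\lambda\rho)$\\
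This paper, upper bound & $K^{3/4}d^{1/4}\sqrt T/\rho$ & $K^{3/4}d^{1/4}\sqrt T/(\lambda\rho)$\\
This paper, lower bound (large $T$) & $K^{3/4}d^{1/4}\sqrt T/\rho$ & $K^{3/4}d^{1/4}\sqrt T/(\lambda\rho)$\\
\bottomrule
\end{tabular}
\caption{Rates up to logarithmic factors, with $d=\min\{m,K\}$. The first row is stated for $\delta\le\rho/4$.}\label{tab}
\end{table}

The upper bounds rest on three ideas. First, we replicate the strategies and never the $(m+1)K$ estimates behind them, at a sample overhead linear in the description length of a strategy. Second, an exploration strategy takes about $K$ bits to describe, while a near-optimal one takes at most about $d$, so we stop refining the former early. Third, we search for the optimal reward from above. This removes the obstacle, pointed out by \citet{bollini}, that elimination by reward may discard the optimal safe strategy. For the lower bounds, we use the constraints to force the learner to solve many bandit problems at once.

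\subsection{Related Works}

\citet{esfandiari} introduced replicable bandits and obtained worst-case regret $\Ot(K^{3/2}\sqrt T/\rho)$ without constraints. \citet{komiyama} refined the instance-dependent guarantees and gave a lower bound for two actions. \citet{deb} used the vector mean estimator of \citet{hopkins} to obtain regret $\Ot(K\rho^{-2}\sum_a1/\Delta(a))$, where $\Delta(a)$ ranges over the positive gaps. This corresponds to $\Ot(K\sqrt T/\rho)$ in the worst case, a level that $\Phi$ never exceeds, whatever the number of constraints. They also proved that the factor $K$ in their gap-dependent bound is essentially necessary. Their proof averages over a cube of instances, smooths the most likely action sequence, and uses the orthogonality of the scores of different actions. Our Lemma~\ref{lem:sens} is a version of that argument. Our additions are the grouped construction that yields the dependence on $m$, the treatment of all horizons, and the construction that yields the factor $1/\lambda$.

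To our knowledge, \citet{bollini} is the only earlier work on replicable constrained MABs, and we adopt its model. We also take from it the device of mixing with a strictly safe strategy. Non-replicable learning with hard constraints is studied by \citet{pacchiano}.

Several of our tools are classical. Correlated sampling \citep{kleinberg} was used for replicability by \citet{ghazi} and \citet{bun}. We combine it with the tensorization of strong data processing inequalities \citep{ahlswede,raginsky}. Our exploration strategies are optimal designs in the sense of \citet{kiefer}, and sparsification by sampling goes back at least to \citet{althofer}. The search over reward targets, including its analysis, is the inexact secant level-set method of \citet{aravkin}. We prove the versions of these tools that we need.

\section{Preliminaries}\label{sec:prelim}

This section fixes the model and presents the selection procedure on which our algorithms are built.

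\subsection{Constrained MABs}

There are $K\ge2$ actions, $m\ge1$ constraints and $T$ rounds. In round $t$ the learner picks a \emph{strategy} $\vx_t$ in the simplex $\Delta_K$, draws $a_t\sim\vx_t$, and sees a reward and $m$ costs of $a_t$. As in \citet{bollini}, rewards and costs lie in $[0,1]$ and are independent draws from fixed distributions. Their unknown mean vectors are $\vr,\vg_1,\dots,\vg_m\in[0,1]^K$.

Given known thresholds $\alpha_i\in[0,1]$, a strategy $\vx$ is \emph{safe} if $\vg_i^\top\vx\le\alpha_i$ for all $i\in[m]$. We assume that a safe strategy exists, and we write $\OPT$ for the largest value of $\vr^\top\vx$ over safe strategies. With $(z)_+\coloneqq\max\{z,0\}$, the \emph{regret} and the \emph{violation} are
\[
R_T\coloneqq\sum_{t\in[T]}(\OPT-\vr^\top\vx_t),\qquad V_T\coloneqq\max_{i\in[m]}\sum_{t\in[T]}(\vg_i^\top\vx_t-\alpha_i)_+ .
\]

\paragraph{Soft Constraints} The learner aims to keep both $R_T$ and $V_T$ small.

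\paragraph{Hard Constraints} The learner aims to keep $R_T$ small while, with high probability, playing only safe strategies. It is given a strategy $\vx^\diamond$ and a margin $\lambda\in(0,1]$ such that $\vg_i^\top\vx^\diamond\le\alpha_i-\lambda$ for all $i$. \citet{bollini} further assume that $\vx^\diamond$ has the largest possible margin and that its costs are known. Our upper bound does not need this, and our lower bound holds even with it.

\subsection{Replicability in Learning}

We denote the internal randomness of the algorithm by $\xi$. It includes one independent uniform variable per round, used only to draw $a_t$ from $\vx_t$. Hence two executions that share $\xi$ and play the same strategies also select the same actions.

\begin{definition}[$\rho$-Replicable algorithm]
An algorithm is \emph{$\rho$-replicable} if, on every instance, two executions with the same $\xi$ and independent observations produce the same sequence $(\vx_1,\dots,\vx_T)$ with probability at least $1-\rho$. The probability is over $\xi$ and the observations.
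\end{definition}

\subsubsection{Replicable Selection}

Algorithm~\ref{alg:select} replicably evaluates a function $F$ of noisy bits, spending $L$ samples on each bit.

\begin{algorithm}[ht]
\caption{\Select}\label{alg:select}
\begin{algorithmic}[1]
\Require array $X\in[0,1]^{n\times L}$ with row averages $\bar X_j$, finite set $\mathcal U$, map $F:\{0,1\}^n\to\mathcal U$, $\xi$
\State $P_X\gets$ law of $F(Y)$ for independent bits $Y_j\sim\Ber(1/4+\bar X_j/2)$
\State Read from $\xi$ an i.i.d.\ sequence $(o_k,p_k)_{k\ge1}$, uniform on $\mathcal U\times[0,1]$
\State \Return the first $o_k$ with $p_k<P_X(o_k)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:select}
Suppose that the entries of $X$ are independent and that those in row $j$ have mean $\mu_j$. Then the output of \Select{} is distributed as $F(Y)$ for independent bits $Y_j\sim\Ber(1/4+\mu_j/2)$. Moreover, two executions with the same $\xi$ on independent copies of $X$ disagree with probability at most $\sqrt{8\ln|\mathcal U|/L}$.
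\end{lemma}

The bound does not depend on the number $n$ of bits, and $F$ is arbitrary. In particular, $F$ may solve an ill-conditioned linear program with many estimated coefficients. All proofs are in the appendix.

\section{Warm-Up: A Fixed Reward Target}\label{sec:warm}

We first design a procedure that tests whether a given reward $v$ can be reached safely. Set $\vg_0\coloneqq\bm1-\vr$ and $\alpha_0\coloneqq1-v$, and treat one minus each observed reward as an observation of cost $0$. Define
\[
\ell_v(\vx)\coloneqq\max_{0\le i\le m}(\vg_i^\top\vx-\alpha_i)_+,\qquad \phi(v)\coloneqq\min_{\vx\in\Delta_K}\ell_v(\vx),
\]
and fix a minimizer $\vx^v$. If $v\ge\OPT$, then $\ell_v(\vx)$ bounds both the regret and the violation of one round of play of $\vx$.

\subsection{Beyond Replicable Estimates}

A \emph{design} is a strategy $\vy$ with full support. It \emph{covers} $\vx$ if $\sum_a\vx(a)/\vy(a)\le2K$. The uniform design covers every strategy.

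The following informal count explains the rate. About $K/\gamma^2$ rounds of a design estimate the loss of a covered strategy to accuracy $\gamma$. By Lemma~\ref{lem:select}, choosing a better design replicably multiplies this number by about $K/\rho^2$. Choosing a strategy with an $s$-bit description multiplies it by only $s/\rho^2$. Suppose that we improve the design until its loss is about $\Gamma$, keep it until we find an $s$-bit strategy of loss $\epsilon$, and then commit. The total loss is about
\[
\frac{K^2}{\rho^2\Gamma}+\frac{Ks\Gamma}{\rho^2\epsilon^2}+\epsilon T .
\]
We balance these terms by fixing, for the rest of the paper,
\begin{equation}\label{eq:params}
\epsilon\coloneqq\Phi/T,\qquad s\coloneqq\min\{d,\epsilon^{-2}\},\qquad\Gamma\coloneqq\min\{1,\epsilon\sqrt{K/s}\}.
\end{equation}

\begin{lemma}\label{lem:rate}
We have $T^{-1/2}\le\epsilon\le\Gamma\le1$ and $Ks\Gamma/(\rho\epsilon)^2\ge\Phi$. If $\epsilon<1$, then the last inequality is an equality and $T>K/\rho^2$. If $T\ge K^3/\rho^2$, then $\Phi=K^{3/4}d^{1/4}\sqrt T/\rho$.
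\end{lemma}

The value of $s$ comes from the next lemma.

\begin{lemma}\label{lem:net}
For each $\gamma\in[\epsilon/2,1/2]$ there is a set $\mathcal N_\gamma\subset\Delta_K$ with $\ln|\mathcal N_\gamma|=\Ot(s)$ and the following property. For all $\bm c_0,\dots,\bm c_m\in[0,1]^K$ and $\vx\in\Delta_K$, some $\vx'\in\mathcal N_\gamma$ satisfies $\bm c_i^\top\vx'\le\bm c_i^\top\vx+\gamma$ for every $i$.
\end{lemma}

\subsection{Algorithm}

Assume $\epsilon<1$, and let
\[
H\coloneqq\lceil\log_2(1/\epsilon)\rceil,\qquad\rho'\coloneqq\frac{\rho}{2H^2},\qquad\delta'\coloneqq\frac{\delta}{2H^2},\qquad\iota\coloneqq\ln\frac{4K(m+1)}{\delta'}.
\]
To treat both settings together, we play a strategy $\vy$ with loss bound $b$ through
\[
\Mix(\vy,b)\coloneqq\sigma(b)\vx^\diamond+(1-\sigma(b))\vy .
\]
With soft constraints $\sigma\equiv0$, so $\Mix(\vy,b)=\vy$. The lemmas of this section hold for any function $\sigma$ with values in $[0,1)$.

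An \emph{epoch} takes a target $v\in[0,1]$, an accuracy $\gamma=2^{-h}$ with $h\in[H]$, a design $\vy$ and a bound $b$. It is \emph{coarse} if $\gamma\ge\Gamma$ and \emph{fine} otherwise. Its confidence widths and sample sizes are
\[
\zeta(a)\coloneqq\frac{\gamma}{\sqrt{8K\vy(a)}},\qquad n(a)\coloneqq\begin{cases}\lceil2\iota/\zeta(a)^2\rceil&\text{if }\zeta(a)<1,\\0&\text{otherwise.}\end{cases}
\]
The epoch applies \Select{} to a map $F$ that receives $n(a)$ bits for each pair $(i,a)\in\{0,\dots,m\}\times[K]$. The map returns a pair $(u,\vx)$ computed as follows, with ties broken by a fixed rule.
\begin{enumerate}
\item If $n(a)>0$, let $\widehat\vg_i(a)$ be twice the average of the bits of $(i,a)$, minus $1/2$.
\item Let $\overline\vg_i(a)$ be $\widehat\vg_i(a)+\zeta(a)$ clipped to $[0,1]$ if $n(a)>0$, and $1$ otherwise. Define $\overline\ell$ as $\ell_v$ with $\overline\vg_i$ in place of $\vg_i$. Let $\overline\phi\coloneqq\min_{\Delta_K}\overline\ell$ and $u\coloneqq\gamma\lceil\overline\phi/\gamma\rceil$.
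\item In a fine epoch, let $\vx$ minimize $\overline\ell$ over $\mathcal N_\gamma$.
\item In a coarse epoch, let $\beta\coloneqq\gamma/(2K)$, and let $\vz$ maximize $\sum_a\ln(\vz(a)+\beta)$ over the polytope $\mathcal X\coloneqq\{\vx'\in\Delta_K:\overline\ell(\vx')\le\overline\phi+\gamma\}$. Set $\vw(a)\coloneqq\beta(\lceil\vz(a)/\beta\rceil+1)$ and $\vx\coloneqq\vw/\|\vw\|_1$.
\end{enumerate}
The output lies in $\mathcal U\coloneqq\{0,\gamma,\dots,1\}\times\mathcal N$. Here $\mathcal N=\mathcal N_\gamma$ in a fine epoch, while in a coarse epoch $\mathcal N$ consists of the normalizations of the vectors in $\{1,\dots,2K/\gamma+1\}^K$. So $\ln|\mathcal U|$ is $\Ot(s)$ in fine epochs and $\Ot(K)$ in coarse ones.

\begin{algorithm}[ht]
\caption{\Epoch{} and \Probe{} (execution stops after round $T$)}\label{alg:probe}
\begin{algorithmic}[1]
\Statex $\Epoch(v,\gamma,\vy,b)$:
\State $L\gets\lceil8\ln|\mathcal U|/(\rho')^2\rceil$, \quad $M\gets48\iota KL/\gamma^2$
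\State Play $\Mix(\vy,b)$ for $\lceil M/(1-\sigma(b))\rceil$ rounds
\State \textbf{if} some $a$ was selected fewer than $Ln(a)$ times in these rounds \textbf{then return} a fixed element of $\mathcal U$
\State For each $(i,a)$, arrange the first $Ln(a)$ observations of this epoch into $n(a)$ rows of an array $X$
\State \Return $\Select(X,\mathcal U,F)$, using a fresh part of $\xi$
\Statex
\Statex $\Probe(v)$:
\State $\vy\gets$ uniform design, \quad $b\gets1$
\For{$h=1,\dots,H$}
\State $\gamma\gets2^{-h}$, \quad $(u,\vx)\gets\Epoch(v,\gamma,\vy,b)$
\State \textbf{if} $u\ge8\gamma$ \textbf{then return} $(\textsc{reject},u)$
\State \textbf{if} the epoch was coarse \textbf{then} $(\vy,b)\gets(\vx,11\gamma)$
\EndFor
\State \Return $(\textsc{accept},\vx)$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:probe} gives the pseudocode. We call the output $(u,\vx)$ of an epoch \emph{valid} if
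\[
\phi(v)\le u\le\phi(v)+2\gamma,\qquad\ell_v(\vx)\le\phi(v)+3\gamma,
\]
and, when the epoch is coarse, $\vx$ is a design that covers $\vx^v$.

\begin{lemma}\label{lem:epoch}
Two executions of \Epoch{} that share $\xi$, their inputs and their starting round return different outputs with probability at most $\rho'$. If $\vy$ covers $\vx^v$, then \Epoch{} returns an invalid output with probability at most $\delta'$.
\end{lemma}

\begin{lemma}\label{lem:probe}
Suppose that all epoch outputs during $\Probe(v)$ are valid. Then each of its epochs has $\ell_v(\vy)\le b$ and $bM=\Ot(\Phi)$. A rejection satisfies $3u/4\le\phi(v)\le u$ and $u\ge8\cdot2^{-H}$. An acceptance satisfies $\ell_v(\vx)\le11\epsilon$.
\end{lemma}

\section{Optimal Rates in MABs with Soft Constraints}\label{sec:soft}

We now remove the need for a reward target and show that the resulting guarantee is optimal.

\subsection{Algorithm}

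Bisection on $v$ is unsuitable, because probing a target below $\OPT$ can cause large regret. However, $\phi$ is convex and vanishes at $\OPT$, so secant steps approach $\OPT$ from above. Algorithm~\ref{alg:main}, called \emph{REplicable Level Sets}, takes such steps. We denote it by \algS{} when $\sigma\equiv0$. If $\epsilon=1$, we set $H=0$, so that only its last line is executed.

\begin{algorithm}[ht]
\caption{\algS{} and \algH}\label{alg:main}
\begin{algorithmic}[1]
\Require $T$, $K$, $m$, $\rho$, $\delta$, $\xi$ (and $\vx^\diamond$, $\lambda$ for \algH)
\State $v\gets1$, \quad $\tau\gets1$, \quad $\bar u\gets2$
\For{$j=1,\dots,2H$}
\State Run $\Probe(v)$
\State \textbf{if} it returns $(\textsc{accept},\vx)$ \textbf{then} play $\Mix(\vx,11\epsilon)$ in all remaining rounds
\State Let $(\textsc{reject},u)$ be its output and $p\gets3u/(4\bar u)$; \ \textbf{if} $p\ge1$ \textbf{then break}
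\State $\tau\gets\tau p/(1-p)$, \quad $v\gets v-\tau$, \quad $\bar u\gets u$; \ \textbf{if} $v<0$ \textbf{then break}
\EndFor
\State Play $\Mix(\text{uniform},1)$ in all remaining rounds\label{line:fallback}
\end{algorithmic}
\end{algorithm}

Let $\mathcal E$ be the \emph{clean event} that no epoch returns an invalid output.

\begin{lemma}\label{lem:main}
For any $\sigma$, Algorithm~\ref{alg:main} is $\rho$-replicable, runs at most $2H^2$ epochs, and has $\Prob(\mathcal E)\ge1-\delta$. If $\epsilon<1$ and $\mathcal E$ holds, then every probed target satisfies $v\ge\OPT$ and Line~\ref{line:fallback} is not reached.
\end{lemma}

\begin{theorem}\label{th:soft}
For all $\rho,\delta\in(0,1)$, \algS{} is $\rho$-replicable and, with probability at least $1-\delta$,
\[
\max\{R_T,V_T\}\le\Ot(\Phi)\le\Ot\left(\frac{K^{3/4}\min\{m,K\}^{1/4}\sqrt T}{\rho}\right).
\]
\end{theorem}

This improves the bound of \citet{bollini} by a factor $mK^{7/4}/d^{1/4}\ge mK^{3/2}$, and it drops their requirement $\rho>2\delta$.

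\subsection{Lower Bound}

\begin{theorem}\label{th:softlb}
There is a universal constant $c>0$ such that the following holds for all $K\ge4$, $m,T\ge1$ and $\rho\le1/250$. Every $\rho$-replicable algorithm has an instance on which, with probability at least $1/320$,
\[
R_T\ge c\,\Phi\qquad\text{or}\qquad V_T\ge c\max\{\Phi,\,T/\sqrt d\}.
\]
\end{theorem}

Hence Theorem~\ref{th:soft} is tight up to logarithmic factors whenever $\delta<1/320$. For fixed $K$ and $m$, the regret cannot be improved even by tolerating an arbitrary sublinear violation.

In the hard instances, the constraints force equal mass on about $s$ groups of actions. A few actions are better than a baseline by about $\epsilon$, and most others are worse by about $\Gamma$. We show that the probability that a replicable learner samples an action often is almost unaffected by the quality of that action. The learner therefore either misses the good actions or pays for the bad ones.

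\section{Optimal Rates in MABs with Hard Constraints}\label{sec:hard}

\subsection{Algorithm}

Each strategy used by Algorithm~\ref{alg:main} comes with a bound $b$ on its violation. We define \algH{} as Algorithm~\ref{alg:main} with
\[
\sigma(b)\coloneqq\frac{b}{b+\lambda},
\]
which is the weight on $\vx^\diamond$ that offsets a violation of $b$. Epochs become longer by a factor $1/(1-\sigma(b))$, so they still collect the samples they need.

\begin{theorem}\label{th:hard}
For all $\rho,\delta\in(0,1)$, \algH{} is $\rho$-replicable. With probability at least $1-\delta$, all its strategies are safe and
\[
R_T\le\Ot\big(\min\{T,\Phi/\lambda\}\big)\le\Ot\left(\frac{K^{3/4}\min\{m,K\}^{1/4}\sqrt T}{\lambda\rho}\right).
\]
\end{theorem}

\subsection{Lower Bound}

The next result shows that the costs of safety and of replicability multiply.

\begin{theorem}\label{th:hardlb}
There is a universal constant $c>0$ such that the following holds for all $K\ge4$, $m,T\ge1$, $\rho\le1/250$ and $\lambda\in(0,1/4]$. Every $\rho$-replicable algorithm has an instance, with largest margin in $[\lambda,2\lambda]$, on which with probability at least $1/320$ it plays an unsafe strategy or suffers $R_T\ge c\min\{T,\Phi/\lambda\}$. This holds even if the algorithm is given a strategy of largest margin and its costs.
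\end{theorem}

\section{A Polynomial-Time Variant}\label{sec:poly}

Replacing \Select{} with the randomized rounding of \citet{impagliazzo}, and using only coarse epochs, makes our algorithms efficient.

\begin{theorem}\label{th:poly}
Let $\Phi'\coloneqq mK^{3/2}\sqrt T/\rho$. For all $\rho,\delta\in(0,1)$, there are $\rho$-replicable algorithms running in time polynomial in $K$, $m$ and $T$ with the following guarantees, each holding with probability at least $1-\delta$. With soft constraints, $\max\{R_T,V_T\}\le\Ot(\Phi')$. With hard constraints, all strategies are safe and $R_T\le\Ot(\Phi'/\lambda)$.
\end{theorem}

\begin{remark}
Theorem~\ref{th:poly} does not use independence among the $m+1$ observations of a round. Theorems~\ref{th:soft} and~\ref{th:hard} use it only to make the entries of $X$ independent. Without it, one can take these entries from distinct rounds, which multiplies $M$ by $m+1$. Both theorems then hold with $\rho/\sqrt{m+1}$ in place of $\rho$ in Equation~\eqref{eq:rate} and in the resulting bounds.
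\end{remark}

\appendix

\section{Proofs Omitted from Section~\ref{sec:prelim}}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
Given $X$, the algorithm performs rejection sampling, so its output has law $P_X$. Generate $X$, then $Y$ given $X$ as in the definition of $P_X$, and let $U\coloneqq F(Y)$. Write $X_j$ for row $j$. The pairs $(X_j,Y_j)$ are independent across $j$, and $Y_j\sim\Ber(1/4+\mu_j/2)$. The output has the law $P\coloneqq\E P_X$ of $U$, which proves the first claim.

\emph{One row.} Let $Z$ be conditionally independent of $X_j$ given $Y_j$. We show that the mutual informations, in nats, satisfy
\begin{equation}\label{eq:sdpi}
I(Z;X_j)\le I(Z;Y_j)/L .
\end{equation}
Let $\hat p\coloneqq1/4+\bar X_j/2$ and $p\coloneqq\E\hat p$. Then $\mathrm{Var}(\hat p)\le1/(16L)$ and $p(1-p)\ge3/16$. Let $p_z\coloneqq\Prob(Y_j=1\mid Z=z)$. By Bayes' rule, the law of $X_j$ given $Z=z$ has density
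\[
p_z\frac{\hat p}{p}+(1-p_z)\frac{1-\hat p}{1-p}=1+\frac{(p_z-p)(\hat p-p)}{p(1-p)}
\]
with respect to the law of $X_j$. The KL divergence between these laws is at most their $\chi^2$ divergence, which is
\[
\frac{(p_z-p)^2\,\mathrm{Var}(\hat p)}{p^2(1-p)^2}\le\frac{16(p_z-p)^2}{9L}\le\frac1L\,\mathrm{KL}\big(\Ber(p_z)\,\|\,\Ber(p)\big),
\]
where the last step is Pinsker's inequality. Averaging over $z$ gives \eqref{eq:sdpi}.

\emph{All rows.} We have
\begin{align*}
I(U;X)&=\sum_jI(U,X_{<j};X_j)\le\frac1L\sum_jI(U,X_{<j};Y_j)\\
&\le\frac1L\sum_jI(U,Y_{<j};Y_j)=\frac{I(U;Y)}L\le\frac{\ln|\mathcal U|}L .
\end{align*}
The equalities use the chain rule and independence across rows. The first inequality is \eqref{eq:sdpi} with $Z=(U,X_{<j})$. The second holds because, given $Y_{<j}$, the rows $X_{<j}$ are independent of $(U,Y_j)$. Since $I(U;X)=\E\,\mathrm{KL}(P_X\|P)$, Pinsker's and Jensen's inequalities give $\E\,\TV(P_X,P)\le\sqrt{\ln|\mathcal U|/(2L)}$.

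\emph{Agreement.} Fix arrays $X,X'$ and let $e\coloneqq\TV(P_X,P_{X'})$. The first pair $(o_k,p_k)$ accepted by at least one execution is accepted by both with probability
\[
\frac{\sum_o\min\{P_X(o),P_{X'}(o)\}}{\sum_o\max\{P_X(o),P_{X'}(o)\}}=\frac{1-e}{1+e}\ge1-2e .
\]
By the triangle inequality, the executions disagree with probability at most $4\,\E\,\TV(P_X,P)\le\sqrt{8\ln|\mathcal U|/L}$.
\end{proof}

\section{Proofs Omitted from Section~\ref{sec:warm}}

\begin{proof}[Proof of Lemma~\ref{lem:rate}]
Every term in \eqref{eq:rate} is at least $\sqrt T$, so $T^{-1/2}\le\epsilon\le1$. Since $s\le K$, also $\epsilon\le\Gamma$. Write the last three terms of \eqref{eq:rate} as $Te_1,Te_2,Te_3$, so that $\epsilon=\min\{1,e_1,e_2,e_3\}$. Expanding $\Gamma$ and then $s$ gives
\[
\frac{Ks\Gamma}{\rho^2\epsilon^2\Phi}=\frac1{\rho^2T}\min\left\{\frac{Kd}{\epsilon^3},\frac K{\epsilon^5},\frac{K^{3/2}d^{1/2}}{\epsilon^2},\frac{K^{3/2}}{\epsilon^3}\right\}=\min\left\{\Big(\frac{e_1}\epsilon\Big)^5,\Big(\frac{e_2}\epsilon\Big)^3,\Big(\frac{e_3}\epsilon\Big)^2\right\}.
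\]
This is at least $1$, and it equals $1$ if $\epsilon<1$. If $T\le K/\rho^2$, then $e_1,e_2,e_3\ge1$ and so $\epsilon=1$.

Finally, let $T\ge K^3/\rho^2$. Then $e_3\le K^{-1/2}$. Therefore $e_3^5\le\sqrt d/(\rho^2T)\le e_1^5$ and $e_3^3\le K\sqrt d/(\rho^2T)\le e_2^3$, which gives $\epsilon=e_3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
We give two constructions and take the smaller one.

Let $J\coloneqq\lceil K/\gamma\rceil$. Take all strategies with at most $d+2$ nonzero entries, each a multiple of $1/J$. There are at most $(K(J+1))^{d+2}$ of them. By Carath\'eodory's theorem in $\mathbb R^{m+1}$, some strategy with support size at most $\min\{m+2,K\}\le d+2$ has the same $m+1$ costs as $\vx$. Round its entries up or down to multiples of $1/J$ while preserving their sum. This changes each cost by at most $K/J\le\gamma$.

Alternatively, let $J'\coloneqq\lceil\ln(m+2)/(2\gamma^2)\rceil$. Take the empirical distributions of all $K^{J'}$ sequences of $J'$ actions. If the actions are drawn independently from $\vx$, Hoeffding's inequality shows that each of the $m+1$ required inequalities fails with probability at most $1/(m+2)$. So some sequence satisfies all of them.

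The smaller set has logarithmic size $\Ot(\min\{d,\gamma^{-2}\})$, which is $\Ot(s)$ because $\gamma\ge\epsilon/2$.
\end{proof}

\begin{lemma}\label{lem:det}
If $\vy$ covers $\vx^v$ and $|\widehat\vg_i(a)-\vg_i(a)|\le\zeta(a)$ for all $(i,a)$ with $n(a)>0$, then Steps 2--4 of $F$ produce a valid pair.
\end{lemma}

\begin{proof}
For all $(i,a)$, including those with $n(a)=0$, we have $\vg_i(a)\le\overline\vg_i(a)\le\vg_i(a)+2\zeta(a)$. By Jensen's inequality and coverage,
\[
2\sum_a\vx^v(a)\zeta(a)\le\frac{2\gamma}{\sqrt{8K}}\Big(\sum_a\frac{\vx^v(a)}{\vy(a)}\Big)^{1/2}\le\gamma .
\]
Hence $\ell_v\le\overline\ell$ everywhere and $\overline\ell(\vx^v)\le\phi(v)+\gamma$. It follows that $\phi(v)\le\overline\phi\le\phi(v)+\gamma$, which gives the claim on $u$.

In a fine epoch, Lemma~\ref{lem:net} with $\bm c_i=\overline\vg_i$ gives $\ell_v(\vx)\le\overline\ell(\vx)\le\overline\phi+\gamma\le\phi(v)+2\gamma$.

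In a coarse epoch, the inequalities above show that $\vx^v\in\mathcal X$ and $\ell_v(\vz)\le\phi(v)+2\gamma$. We have $\vz(a)+\beta\le\vw(a)\le\vz(a)+2\beta$, so $1\le\|\vw\|_1\le1+\gamma\le3/2$. Thus $\vx$ is a mixture of $\vz$, with weight at least $1-\gamma$, and another strategy. Since $\ell_v$ is convex with values in $[0,1]$, we get $\ell_v(\vx)\le\phi(v)+3\gamma$. Next,
\begin{equation}\label{eq:gap}
\max_{\vx'\in\mathcal X}\sum_a\frac{\vx'(a)-\vz(a)}{\vz(a)+\beta}\le\frac K3 ,
\end{equation}
because the left side is zero by the optimality of $\vz$. Therefore
\[
\sum_a\frac{\vx^v(a)}{\vx(a)}\le\frac32\sum_a\frac{\vx^v(a)}{\vz(a)+\beta}\le\frac32\Big(K+\frac K3\Big)=2K.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:epoch}]
We condition on the history before the epoch. An epoch interrupted by the horizon returns nothing, so assume that it is completed.

The two executions select the same actions, so they agree on whether there are enough samples. If not, they return the same fixed element. Otherwise, given the actions, their arrays are independent copies of an array as in Lemma~\ref{lem:select}. They then disagree with probability at most $\sqrt{8\ln|\mathcal U|/L}\le\rho'$.

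For validity, consider $a$ with $n(a)>0$. Then $2\iota\le n(a)\le3\iota/\zeta(a)^2=24\iota K\vy(a)/\gamma^2$. The number of selections of $a$ is binomial with mean at least $M\vy(a)\ge2Ln(a)$. By the Chernoff bound and $L\ge2$, it is below $Ln(a)$ with probability at most $e^{-Ln(a)/4}\le e^{-\iota}$.

Given actions that provide enough samples, Lemma~\ref{lem:select} shows that the output is distributed as $F(Y)$, where the bits are independent and those of $(i,a)$ have mean $1/4+\vg_i(a)/2$. For such bits, Hoeffding's inequality gives
\[
\Prob\big(|\widehat\vg_i(a)-\vg_i(a)|>\zeta(a)\big)\le2e^{-n(a)\zeta(a)^2/2}\le2e^{-\iota}.
\]
Validity is a property of the output alone. By Lemma~\ref{lem:det}, it fails with probability at most $(K+2K(m+1))e^{-\iota}\le\delta'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
At a rejection, $u\ge8\gamma\ge8\cdot2^{-H}$ and $u\ge\phi(v)\ge u-2\gamma\ge3u/4$. After an epoch without rejection, $\phi(v)\le u<8\gamma$, so $\ell_v(\vx)\le11\gamma$. Since $2^{-H}\le\epsilon$, this proves the claim on acceptance. It also shows that the inequality $\ell_v(\vy)\le b$, which holds initially, is preserved.

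Next we show that an epoch of accuracy $\gamma$ has $b\le22\max\{\gamma,\Gamma\}$. In the first epoch $b=1\le22\gamma$. In an epoch that directly follows a coarse one, $b=22\gamma$. These cases include all coarse epochs and the first fine one, where $b\le22\gamma<22\Gamma$. The value of $b$ does not change afterwards.

In a fine epoch, $M=\Ot(Ks/(\rho\gamma)^2)$ and $\gamma\ge\epsilon/2$. So $bM=\Ot(Ks\Gamma/(\rho\epsilon)^2)=\Ot(\Phi)$ by Lemma~\ref{lem:rate}.

In a coarse epoch, $M=\Ot(K^2/(\rho\gamma)^2)$, so $bM=\Ot(K^2/(\rho^2\Gamma))$. Such an epoch exists only if $\Gamma\le1/2$, in which case $\Gamma^2=\epsilon^2K/s$. Then $K^2/(\rho^2\Gamma)=Ks\Gamma/(\rho\epsilon)^2=\Phi$.
\end{proof}

\section{Proofs Omitted from Section~\ref{sec:soft}}

\subsection{Upper Bound}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
The case $\epsilon=1$ is immediate, so let $\epsilon<1$. There are at most $2H$ probes of at most $H$ epochs each. The sequence of strategies is determined by the epoch outputs. If two executions agree on all outputs so far, they start the next epoch in the same round with the same inputs. Lemma~\ref{lem:epoch} and a union bound show that they ever disagree with probability at most $2H^2\rho'=\rho$. Likewise, while all outputs are valid, the current design covers $\vx^v$. So a first invalid output occurs with probability at most $2H^2\delta'=\delta$.

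Assume $\mathcal E$. The function $\phi$ is convex on $\mathbb R$ because $\ell_v(\vx)$ is jointly convex in $(v,\vx)$. Also $\phi(\OPT)=0$. We claim that before each probe
\[
\OPT\le v\le1,\qquad\tau>0,\qquad\phi(v+\tau)\le\bar u .
\]
This holds initially, since $\phi(2)\le2$. Suppose that it holds and that the probe rejects. Then $\phi(v)\ge3u/4>0$, so $e\coloneqq v-\OPT>0$. By convexity,
\[
\frac{3u}4\le\phi(v)\le\frac e{e+\tau}\,\phi(v+\tau)\le\frac e{e+\tau}\,\bar u .
\]
Thus $0<p\le e/(e+\tau)<1$, and the new step $\tau'\coloneqq\tau p/(1-p)$ satisfies $0<\tau'\le e\le1$. So neither break occurs and $v-\tau'\ge\OPT$. Since $\phi(v)\le u$, the claim is preserved.

Finally, using $u=4p\bar u/3$,
\[
\frac{\tau'}{u^2}=\frac{9}{16\,p(1-p)}\cdot\frac{\tau}{\bar u^2}\ge\frac94\cdot\frac{\tau}{\bar u^2}.
\]
The ratio $\tau/\bar u^2$ starts at $1/4$ and more than doubles at each rejection. After a rejection it is at most $4^H/64$, because $\tau'\le1$ and $u\ge8\cdot2^{-H}$. So there are fewer than $2H$ rejections, and Line~\ref{line:fallback} is not reached.
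\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:soft}]
Replicability is part of Lemma~\ref{lem:main}. If $\epsilon=1$, then $\Phi=T$ and the bound is trivial. Otherwise assume $\mathcal E$. All targets satisfy $v\ge\OPT$, so a round of play of $\vx$ adds at most $\ell_v(\vx)$ to $R_T$ and to $V_T$. By Lemma~\ref{lem:probe}, each of the at most $2H^2$ epochs adds at most $b\lceil M\rceil=\Ot(\Phi)$, even if it is interrupted. The rounds after acceptance add at most $11\epsilon T=11\Phi$. Since $H\le\lceil\log_2T\rceil$, the result follows.
\end{proof}

\subsection{Lower Bound}\label{app:lb}

The construction below serves both Theorem~\ref{th:softlb} and Theorem~\ref{th:hardlb}. Assume $K\ge4$ and $\rho\le1/250$.

\paragraph{Actions} Let $q$ be the largest power of two (possibly $1$) not exceeding $\min\{(m+1)/2,K/4,\epsilon^{-2}\}$. Let $k\coloneqq\lfloor K/(4q)\rfloor\ge1$ and $K'\coloneqq qk$. Then
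\[
s/8\le q\le s,\qquad K/8\le K'\le K/4,\qquad q(k+1)+2\le K .
\]
Set aside two actions $B\coloneqq\{a',a''\}$. Split the others into groups $G_1,\dots,G_q$, each containing exactly $k$ \emph{candidates} and at least one further action.

\paragraph{Prior} Let $\kappa\coloneqq10^{-8}$ and $\omega\coloneqq\Gamma/8$, and fix any $\eta\in(0,\kappa\epsilon]$. Instances are indexed by a vector $\vth$ that is zero outside the candidates. Independently for each candidate, $\vth(a)$ is uniform on $[0,\eta]$ with probability $1/(2k)$, and uniform on $[-\omega,0]$ otherwise.

\paragraph{Feedback} We consider families of instances in which selecting a candidate $a$ reveals a Bernoulli variable of mean $\mu_a$, where either $\mu_a=1/2+\vth(a)$ throughout the family or $\mu_a=1/2+\eta-\vth(a)$ throughout. In both cases $\mu_a\in[1/4,3/4]$. Every other input or observation is deterministic and does not depend on $\vth$. Fix an algorithm that is $\rho$-replicable on such a family.

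\paragraph{Threshold} Let $N(a)$ be the total number of selections of $a$, and let $n_0\coloneqq\eta T/(K'\omega)$, which need not be an integer. By Lemma~\ref{lem:rate}, $n_0\le64\kappa\Phi/(K\Gamma)\le64\kappa s/(\rho\epsilon)^2$. Together with $\epsilon\le\Gamma$ and $\Gamma^2s\le\epsilon^2K$, this gives
\begin{equation}\label{eq:lbparams}
\rho\eta\sqrt{2n_0/q}\le32\kappa^{3/2},\qquad\rho\omega\sqrt{2n_0/K'}\le4\sqrt\kappa,\qquad n_0q\le8\kappa T .
\end{equation}

The first lemma follows the method of \citet{deb}. We write $\partial_a$ for the derivative with respect to $\vth(a)$.

\begin{lemma}\label{lem:sens}
There are continuously differentiable functions $f_a$ on $[-\omega,\eta]^{K'}$, one for each candidate, such that for every $\vth$ and every set $S$ of candidates,
\[
|f_a(\vth)-\Prob_{\vth}(N(a)<n_0)|\le4\rho,\qquad\sum_{a\in S}|\partial_af_a(\vth)|\le24\rho\sqrt{n_0|S|}.
\]
\end{lemma}

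\begin{proof}
Draw in advance $T$ independent bits $b_{a,1},\dots,b_{a,T}\sim\Ber(\mu_a)$ for each candidate, and reveal $b_{a,l}$ at its $l$-th selection. For fixed $\xi$, the count vector $N$ is a function of these bits. For each possible count vector $\vnu$, let $p_{\vnu}\coloneqq\Prob_{\vth}(N=\vnu\mid\xi)$, a polynomial in $\vth$, and let $p_*\coloneqq\max_{\vnu}p_{\vnu}$. Replicability gives $1-\rho\le\E_\xi\sum_{\vnu}p_{\vnu}^2\le\E_\xi p_*$. Hence $\Prob_\xi(p_*<3/4)\le4\rho$.

Fix a continuously differentiable $\psi:[0,1]\to[0,1]$ with $\psi=0$ on $[0,1/2]$, $\psi=1$ on $[3/4,1]$ and $0\le\psi'\le5$. Define
\[
f_a(\vth)\coloneqq\E_\xi\sum_{\vnu:\,\vnu(a)<n_0}\psi(p_{\vnu}).
\]
There are finitely many maps from bits to count vectors, so the expectation is a finite mixture and can be differentiated term by term. At most one $\vnu$ has $p_{\vnu}>1/2$, so the inner sum lies in $[0,1]$. It differs from $\Prob_{\vth}(N(a)<n_0\mid\xi)$ by at most $1-p_*$ if $p_*\ge3/4$, and by at most $1\le4(1-p_*)$ otherwise. Taking expectations proves the first claim.

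Now fix $\xi$ and $\vnu$. The event $\{N=\vnu\}$ is determined by the first $\vnu(a)$ bits of each candidate $a$. Differentiating the likelihood of these bits gives
\[
|\partial_ap_{\vnu}|=\big|\E\big[(\mathbb I\{N=\vnu\}-\tfrac12)Z_a\big]\big|,\qquad Z_a\coloneqq\sum_{l\le\vnu(a)}\frac{b_{a,l}-\mu_a}{\mu_a(1-\mu_a)} .
\]
The variables $Z_a$ are independent and centered, with variance at most $16\vnu(a)/3$. Let $S_{\vnu}\coloneqq\{a\in S:\vnu(a)<n_0\}$. For suitable signs, the Cauchy--Schwarz inequality gives
\[
\sum_{a\in S_{\vnu}}|\partial_ap_{\vnu}|=\E\Big[(\mathbb I\{N=\vnu\}-\tfrac12)\sum_{a\in S_{\vnu}}\pm Z_a\Big]\le\frac2{\sqrt3}\sqrt{n_0|S|}.
\]
Moreover $\sum_{\vnu}\psi'(p_{\vnu})\le5\,\mathbb I\{p_*<3/4\}$. Therefore
\[
\sum_{a\in S}|\partial_af_a|\le\E_\xi\sum_{\vnu}\psi'(p_{\vnu})\sum_{a\in S_{\vnu}}|\partial_ap_{\vnu}|\le5\cdot4\rho\cdot\frac2{\sqrt3}\sqrt{n_0|S|}\le24\rho\sqrt{n_0|S|}.\qedhere
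\]
\end{proof}

From now on, probabilities include the draw of $\vth$ from the prior. For $z\in[-\omega,\eta]$, define
\[
\pi(z)\coloneqq\frac1{K'}\sum_{a\text{ candidate}}\Prob(N(a)\ge n_0\mid\vth(a)=z).
\]

\begin{lemma}\label{lem:flat}
We have $\sup\pi-\inf\pi\le1/20$.
\end{lemma}

\begin{proof}
Let $f(z)\coloneqq\frac1{K'}\sum_a\E[f_a(\vth)\mid\vth(a)=z]$, so that $|1-\pi(z)-f(z)|\le4\rho$. Since the prior is a product, $f'(z)=\frac1{K'}\sum_a\E[\partial_af_a(\vth)\mid\vth(a)=z]$.

Let $J$ be either $[0,\eta]$ or $[-\omega,0]$. Denote its length by $|J|$ and its prior mass by $p_J$, and let $S_J$ be the set of candidates with $\vth(a)\in J$. The prior density on $J$ is $p_J/|J|$, and $\E|S_J|=K'p_J$. By Lemma~\ref{lem:sens} and Jensen's inequality,
\[
\frac{K'p_J}{|J|}\int_J|f'(z)|\,dz\le\E\sum_{a\in S_J}|\partial_af_a(\vth)|\le24\rho\sqrt{n_0K'p_J}.
\]
We have $K'p_J=q/2$ for the first interval and $K'p_J\ge K'/2$ for the second. By \eqref{eq:lbparams},
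\[
\sup\pi-\inf\pi\le8\rho+24\rho\big(\eta\sqrt{2n_0/q}+\omega\sqrt{2n_0/K'}\big)\le0.032+24\big(32\kappa^{3/2}+4\sqrt\kappa\big)<\frac1{20}.\qedhere
\]
\end{proof}

For a set $G$ of actions, write $\vx(G)\coloneqq\sum_{a\in G}\vx(a)$, and define $N(G)$ likewise. Let
\[
\bar\vx\coloneqq\frac1T\sum_t\vx_t,\qquad\theta^\star\coloneqq\frac1q\sum_j\max_{a\in G_j}\vth(a)\in[0,\eta],\qquad\imb(\vx)\coloneqq\sum_j\Big(\vx(G_j)-\frac1q\Big)_+ .
\]

\begin{lemma}\label{lem:core}
Let $W\coloneqq\theta^\star-\vth^\top\bar\vx+\eta\,\imb(\bar\vx)$ and $c_0\coloneqq10^{-6}$. For some $\vth$, we have $\Prob_{\vth}(W\ge c_0\eta)\ge1/320$.
\end{lemma}

\begin{proof}
It suffices to prove the inequality under the prior. Split $\vth=\vth_+-\vth_-$ into positive and negative parts, and write $W=W_++W_-$ with
\[
W_+\coloneqq\theta^\star-\vth_+^\top\bar\vx+\eta\,\imb(\bar\vx),\qquad W_-\coloneqq\vth_-^\top\bar\vx\ge0 .
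\]
We have $\vth_+^\top\bar\vx\le\sum_j\bar\vx(G_j)\max_{a\in G_j}\vth(a)\le\theta^\star+\eta\,\imb(\bar\vx)$ and $\imb(\bar\vx)\le1$. Hence $W_+\in[0,2\eta]$. By Lemma~\ref{lem:flat}, one of the following two cases holds.

\emph{Case 1: $\pi\le1/10$ everywhere.} A group contains a candidate with $\vth(a)>0$ with probability at least $1-e^{-1/2}>1/3$. So $\E\theta^\star\ge\eta/6$. Let $S\coloneqq\{a:\vth(a)>0\}$ and $S'\coloneqq\{a\in S:N(a)\ge n_0\}$. Then $\E|S|=q/2$ and $\E|S'|\le q/20$. At most $|S'|$ groups meet $S'$, so
\begin{equation}\label{eq:gain}
\sum_{a\in S}N(a)\le n_0|S|+\frac Tq|S'|+\sum_j\Big(N(G_j)-\frac Tq\Big)_+ .
\end{equation}
The last sum has expectation at most $T\,\E\,\imb(\bar\vx)+\rho T$. Indeed, it is zero if $q=1$. If $q>1$, then $\epsilon<1$, so $T>q/\rho^2$ by Lemma~\ref{lem:rate}. As $N(G_j)-T\bar\vx(G_j)$ is a sum of martingale differences with conditional variances at most $\vx_t(G_j)$,
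\[
\sum_j\E|N(G_j)-T\bar\vx(G_j)|\le\sum_j\sqrt{T\,\E\bar\vx(G_j)}\le\sqrt{qT}\le\rho T .
\]
Now $T\,\E[\vth_+^\top\bar\vx]=\E\sum_a\vth_+(a)N(a)\le\eta\,\E\sum_{a\in S}N(a)$. By \eqref{eq:lbparams} and \eqref{eq:gain},
\[
\E W_+\ge\eta\Big(\frac16-4\kappa-\frac1{20}-\rho\Big)\ge\frac\eta{10}.
\]
Since $W_+\le2\eta$, it follows that $W\ge W_+\ge\eta/20$ with probability at least $1/40$.

\emph{Case 2: $\pi\ge1/20$ everywhere.} Count the candidates with $\vth(a)\le-\omega/2$ and $N(a)\ge n_0$. This count is at most $K'$ and has mean at least $K'/80$. So it is at least $K'/160$ with probability at least $1/160$. On that event,
\[
\sum_t\vth_-(a_t)\ge\frac{K'n_0\omega}{320}=\frac{\eta T}{320}\eqqcolon z_0 .
\]
Let $A_t\coloneqq\sum_{l\le t}\vth_-^\top\vx_l$, which is determined before $a_t$ is drawn. The variable $Z\coloneqq\sum_t\vth_-(a_t)\,\mathbb I\{A_t\le z_0/320\}$ has mean at most $z_0/320$, so $\Prob(Z\ge z_0)\le1/320$. If $A_T\le z_0/320$, then $Z=\sum_t\vth_-(a_t)$. Hence $A_T>z_0/320$ with probability at least $1/160-1/320=1/320$. On this event, $W\ge W_-=A_T/T\ge\eta/320^2\ge c_0\eta$.
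\end{proof}

It remains to penalize imbalance with few constraints. Let $Q\in\{\pm1\}^{q\times q}$ be the Sylvester--Hadamard matrix, whose rows are orthogonal and whose first row is all ones. Define $D(\vx)\coloneqq\max_{2\le i\le q}|\sum_jQ_{ij}\vx(G_j)|$, with $D\equiv0$ if $q=1$. Let $\vz\coloneqq(\vx(G_j))_{j\in[q]}$, whose average $\bar z$ is at most $1/q$. Orthogonality gives $\|\vz-\bar z\bm1\|_2^2=\frac1q\sum_{i\ge2}(Q\vz)_i^2\le D(\vx)^2$. Therefore
\begin{equation}\label{eq:had}
\imb(\vx)\le\|\vz-\bar z\bm1\|_1\le\sqrt q\,D(\vx).
\end{equation}
Let $\vx^\circ$ put mass $1/q$ on a maximizer of $\vth$ in each group. Then $D(\vx^\circ)=0$ and $\vth^\top\vx^\circ=\theta^\star$.

\begin{proof}[Proof of Theorem~\ref{th:softlb}]
Take $\eta=\kappa\epsilon$. Candidates have reward $\Ber(1/2+\vth(a))$, and all other actions have reward $1/2$. For each $i\in\{2,\dots,q\}$ and each sign, add a \emph{balance constraint} with threshold $1/2$ and deterministic cost $(1\pm Q_{ij})/2$ on $G_j$ and $1/2$ on $B$. This uses $2(q-1)\le m-1$ constraints. The remaining ones have cost $0$ and threshold $1$.

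The strategy $\vx^\circ$ is safe, so $R_T\ge T(\theta^\star-\vth^\top\bar\vx)$. The balance constraints give $V_T\ge TD(\bar\vx)/2$. By \eqref{eq:had},
\[
TW\le R_T+2\eta\sqrt q\,V_T .
\]
On the event of Lemma~\ref{lem:core}, either $R_T\ge c_0\eta T/2=c_0\kappa\Phi/2$ or $V_T\ge c_0T/(4\sqrt q)$. The theorem follows because $T/\sqrt q\ge T/\sqrt s=\max\{\Phi,T/\sqrt d\}$.
\end{proof}

\section{Proofs Omitted from Section~\ref{sec:hard}}

\begin{proof}[Proof of Theorem~\ref{th:hard}]
Replicability is part of Lemma~\ref{lem:main}. Suppose that $v\ge\OPT$ and $\ell_v(\vy)\le b$. Write $\sigma=\sigma(b)$, so that $\sigma\lambda=(1-\sigma)b$. Then, for all $i\in[m]$,
\begin{align*}
\vg_i^\top\Mix(\vy,b)-\alpha_i&\le(1-\sigma)b-\sigma\lambda=0,\\
\OPT-\vr^\top\Mix(\vy,b)&\le(1-\sigma)b+\sigma\le2(1-\sigma)b/\lambda .
\end{align*}
If $\epsilon=1$, the first line with $v=b=1$ shows that the algorithm is safe, and $R_T\le T=\min\{T,\Phi/\lambda\}$.

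Otherwise assume $\mathcal E$. By Lemmas~\ref{lem:probe} and~\ref{lem:main}, the two lines apply to every strategy played, so all of them are safe. An epoch lasts at most $2M/(1-\sigma)$ rounds, so its regret is at most $4bM/\lambda=\Ot(\Phi/\lambda)$. There are at most $2H^2$ epochs, and the rounds after acceptance add at most $22\epsilon T/\lambda=22\Phi/\lambda$. Finally, $R_T\le T$ always holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hardlb}]
Use the construction of Appendix~\ref{app:lb} with $\eta=\kappa\min\{\epsilon,\lambda\}$. Rewards are deterministic, equal to $0$ on $B$ and $1$ elsewhere. Keep the balance constraints, but lower their cost on $a''$ to $1/2-2\lambda$. Add one constraint with threshold $1/2$ and mean cost
\[
\tfrac12+\eta-\vth(a)\ \text{ for }a\notin B,\qquad\tfrac12-2\lambda\ \text{ for }a',\qquad\tfrac12\ \text{ for }a''.
\]
This cost is Bernoulli on the candidates and deterministic elsewhere. We have used $2q-1\le m$ constraints, and the others again have cost $0$ and threshold $1$. The slack of $\vx$ in the new constraint, and its smallest slack in the balance constraints (when $q>1$), are
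\begin{equation}\label{eq:slacks}
2\lambda\vx(a')-\eta(1-\vx(B))+\vth^\top\vx\qquad\text{and}\qquad2\lambda\vx(a'')-D(\vx)/2 .
\end{equation}

\emph{Margin.} These slacks are at most $2\lambda\vx(a')$ and $2\lambda\vx(a'')$. If $q>1$, the largest margin is therefore $\lambda$, attained by the uniform strategy on $B$. If $q=1$, it is $2\lambda$, attained by playing $a'$. Neither this strategy nor its costs depend on $\vth$. So Lemma~\ref{lem:core} applies even when they are given to the algorithm.

\emph{Benchmark.} Mix $\vx^\circ$ with $a'$, giving weight $(\eta-\theta^\star)/(2\lambda)\in[0,1]$ to $a'$. By \eqref{eq:slacks} the mixture is safe. Hence $\OPT\ge1-(\eta-\theta^\star)/(2\lambda)$.

\emph{Regret.} Suppose that $W\ge c_0\eta$ and that all strategies played are safe. Then $\bar\vx$ is safe, so both expressions in \eqref{eq:slacks} are nonnegative at $\bar\vx$ (the second trivially so if $q=1$). Since $\eta\sqrt q\le\kappa\le1/2$, inequality \eqref{eq:had} gives $D(\bar\vx)/2\ge\eta\,\imb(\bar\vx)$. Adding the two expressions yields $(2\lambda+\eta)\bar\vx(B)\ge\eta-\theta^\star+W$. Therefore
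\[
\frac{R_T}T=\OPT-1+\bar\vx(B)\ge\frac{\eta-\theta^\star+W}{2\lambda+\eta}-\frac{\eta-\theta^\star}{2\lambda}\ge\frac{W-\eta^2/(2\lambda)}{2\lambda+\eta}\ge\frac{c_0\eta}{6\lambda},
\]
where the last step uses $\eta\le\kappa\lambda\le c_0\lambda$. Thus $R_T\ge(c_0\kappa/6)\min\{T,\Phi/\lambda\}$, and Lemma~\ref{lem:core} concludes the proof.
\end{proof}

\section{Proofs Omitted from Section~\ref{sec:poly}}

\begin{proof}[Proof of Theorem~\ref{th:poly}]
Modify Algorithm~\ref{alg:main} as follows. Set $\epsilon\coloneqq\min\{1,\Phi'/T\}$, treat every epoch as coarse, and take $L\coloneqq\lceil(K(m+1)/\rho')^2\rceil$. In place of \Select{}, compute the average $\bar X$ of the $Ln(a)$ observations of each pair $(i,a)$ with $n(a)>0$. Let $\widehat\vg_i(a)$ be the point closest to $\bar X$ in a grid of spacing $\zeta(a)$, shifted uniformly at random using $\xi$. Then apply Steps 2 and 4 of $F$ to these estimates.

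Two executions round a given pair differently with probability at most
\[
\frac{\E|\bar X-\bar X'|}{\zeta(a)}\le\frac1{\zeta(a)\sqrt{2Ln(a)}}\le\frac1{\sqrt L}\le\frac{\rho'}{K(m+1)} .
\]
The rounding error is at most $\zeta(a)/2$. By Hoeffding's inequality, the sampling error exceeds $\zeta(a)/2$ with probability at most $2e^{-\iota}$. The bound on missing samples is unchanged. By Lemma~\ref{lem:det} and union bounds, both conclusions of Lemma~\ref{lem:epoch} still hold.

Since every epoch is coarse, $b\le22\gamma$. For $\epsilon<1$ this gives $bM=\Ot(m^2K^3/(\rho^2\epsilon))=\Ot(\Phi')$. The rest of Lemma~\ref{lem:probe}, Lemma~\ref{lem:main}, and the proofs of Theorems~\ref{th:soft} and~\ref{th:hard} now apply with $\min\{T,\Phi'\}$ in place of $\Phi$.

As for computation, Step 2 is a linear program. In Step 4, Lemma~\ref{lem:det} only needs a point $\vz\in\mathcal X$ satisfying \eqref{eq:gap}, whose left side is the Frank--Wolfe gap of the objective. For an objective with curvature constant $C$, the Frank--Wolfe method deterministically finds a point with gap at most $g$ using $\mathcal O(1+C/g)$ linear optimizations over the domain \citep[Theorem~2]{jaggi}. Here the objective is $\beta^{-2}$-smooth and the domain has squared diameter at most $2$, so $C\le2/\beta^2=\mathcal O(K^2T)$. Each epoch therefore solves polynomially many linear programs.
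\end{proof}

\end{document}
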